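# On the vertices of the elliptope: a proof by completing a square

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal L_n$ be the set of real $n\times n$ symmetric positive semidefinite matrices with unit diagonal. Laurent and Poljak proved that the vertices of $\mathcal L_n$, that is, its points with a full dimensional normal cone, are the $2^{n-1}$ matrices $zz^t$ with $z\in\{-1,1\}^n$. We derive this theorem from the definitions by completing one square. The proof needs no duality, no Gram factorization and no Lagrange multipliers.

The same square gives short proofs of two other known results: the formula for the dimension of the normal cones of $\mathcal L_n$, and the description of the vertices of the lifted theta body of a graph. We also include an elementary proof of the criterion of Laurent and Poljak for the minimum of $b^tXb$ over $\mathcal L_n$ to be attained at a vertex.

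## 1 Introduction

For $n\ge 2$, consider the set of *correlation matrices*

$$\mathcal L_n:=\{X\mid X\succeq 0,\ x_{ii}=1 \text{ for } i=1,\dots,n\},$$

known as the *elliptope*. It contains the *cut matrices* $zz^t$, $z\in\{-1,1\}^n$, and it is the feasible region of the semidefinite relaxation of the max-cut problem. The main theorem of Laurent and Poljak [8, Theorem 2.5] says that the cut matrices are exactly the vertices of $\mathcal L_n$.

It is easy to see that a cut matrix is a vertex, and our purpose is to simplify the proof of the converse. Let $A\in\mathcal L_n$ have first column $z$. Copy any column of $A-zz^t$ into the first row and column of an otherwise zero matrix $H$. Completing a square shows that

$$\frac{A+sH+s^2I}{1+s^2}\in\mathcal L_n\quad\text{for all } s\in\mathbb R. \tag{1}$$

So $H$ is orthogonal to the normal cone at $A$. At a vertex this forces $H=0$, and hence $A=zz^t$.

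**Contents of the paper.**

Section 2 begins with the complete proof of the vertex theorem, which depends on nothing after it. We then compute the dimension of every normal cone in the same way. Section 3 treats the other result announced in the abstract of [8], on objective matrices of the form $bb^t$. In Section 4, we apply the method to a relaxation of the stable set problem. All the theorems are known; the contribution lies in the proofs of Sections 2 and 4.

**Earlier proofs.**

We know of three earlier proofs that a vertex is a cut matrix. The original one [8] computes the polar of $\mathcal L_n$, using an optimality criterion from [3] or semidefinite duality. It deduces the normal cones, and then extracts $n-1$ independent vectors from the kernel of a vertex. The second one also starts from the description of the normal cones, and computes their dimension; see [9] and the generalization by de Carli Silva and Tunçel [2].

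The simplest of the three, and the closest to ours, is the case $k=2$ of an argument of Felzenszwalb, Klivans and Paul for the max-$k$-cut relaxation [6, Theorem 7]. In that case it has four steps.

(a) Factor $A$ as the Gram matrix of unit vectors $v_1,\dots,v_n$.

(b) Show, by Lagrange multipliers on the sphere, that $\sum_{l\ne i}c_{il}v_l$ is a multiple of $v_i$ for each normal $C$ at $A$ [5, Lemma 9]. (This condition also underlies the algorithm of [10].)

(c) At a vertex, take two normals that differ only in the positions $ij$ and $ji$. Apply (b) to both and subtract, to get $a_{ij}=\pm1$.

(d) Identify the correlation matrices with entries $\pm1$ as the cut matrices.

Our proof replaces (a) and (b) by one inequality, checked by expanding it. Steps (c) and (d) disappear, since the equations $H=0$ already read $A=zz^t$.

The proof in [6] is itself short, and it shares with ours the idea of examining a single row. Our equations $\langle C,H\rangle=0$ are equivalent to (b) for $i=1$. Moreover, $H$ is the direction in which $A$ starts to move when $v_1$ is turned towards another vector $v_j$, a motion used for a different purpose in [5, Proposition 19]. The difference is that the curve (1) lets the identity matrix absorb the second order error. No vectors have to be found or kept on a sphere, and for this reason the argument also applies under other linear constraints, provided that some feasible matrix is positive definite (Lemma 2.4). The matrices $AB+B^tA$ in that lemma are familiar as the tangent directions to the manifold of symmetric matrices of fixed rank; see, e.g., [1].

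**Notation.**

We work in the space $\mathrm{SYM}_n$ of real symmetric matrices, with $\langle C,X\rangle=\sum_{i,j}c_{ij}x_{ij}$. The notation $X\succeq0$ means that $X$ is symmetric and $x^tXx\ge0$ for all $x$. The standard unit vectors are denoted by $e_i$. The *normal cone* of a convex set $K$ at $A\in K$ is

$$N(K,A):=\{C\mid \langle C,X\rangle\le\langle C,A\rangle\text{ for all }X\in K\},$$

and $A$ is a *vertex* if this cone spans the ambient space.

In [8] the theorem is stated for $\widetilde{\mathcal L}_n:=\tau(\mathcal L_n)\subseteq\mathbb R^{\binom n2}$, where $\tau(X):=(x_{ij})_{i<j}$. For $X\in\mathcal L_n$ we have $\langle C,X\rangle=\mathrm{Tr}(C)+2\tau(C)^t\tau(X)$. Therefore

$$N(\mathcal L_n,A)=\tau^{-1}\big(N(\widetilde{\mathcal L}_n,\tau(A))\big), \tag{2}$$

and $A$ is a vertex of $\mathcal L_n$ if and only if $\tau(A)$ is a vertex of $\widetilde{\mathcal L}_n$.

## 2 Vertices and normal cones of the elliptope

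**Vertices.**

The first paragraph of the following proof is the argument of [8] for the easy direction.

THEOREM 2.1 ([8]) *The vertices of $\mathcal L_n$ are the $2^{n-1}$ matrices $zz^t$, $z\in\{-1,1\}^n$.*

PROOF. Every $X\in\mathcal L_n$ satisfies $|x_{ij}|\le1$, as $(e_i\pm e_j)^tX(e_i\pm e_j)\ge0$. So the normal cone at a cut matrix $zz^t$ contains the orthant $\{C\mid c_{ij}z_iz_j\ge0\text{ for all }i,j\}$, and $zz^t$ is a vertex. There are $2^{n-1}$ cut matrices, since $zz^t$ determines $z$ up to sign.

Conversely, let $A$ be a vertex, with first column $z$. Fix an index $j$ and set

$$w:=e_j-z_je_1,\qquad h:=Aw=Ae_j-z_jz,\qquad H:=e_1h^t+he_1^t.$$

Then $h_1=0$, so $H$ has zero diagonal and first column $h$. As $w^tAw=1-z_j^2\le1$, we have, for all $s\in\mathbb R$ and $x\in\mathbb R^n$,

$$x^t(A+sH+s^2I)x\ \ge\ x^tAx+2sx_1h^tx+s^2x_1^2\,w^tAw\ =\ (x+sx_1w)^tA(x+sx_1w)\ \ge\ 0.$$

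Hence $(A+sH+s^2I)/(1+s^2)\in\mathcal L_n$, and so every $C\in N(\mathcal L_n,A)$ satisfies

$$s\langle C,H\rangle\le s^2\langle C,A-I\rangle\quad\text{for all } s.$$

Taking $s$ small and of either sign gives $\langle C,H\rangle=0$. These matrices $C$ span $\mathrm{SYM}_n$, so $H=0$, that is, $Ae_j=z_jz$. Since $j$ was arbitrary, $A=zz^t$, and $z_j^2=a_{jj}=1$ for all $j$. ∎

REMARK 2.2 The proof establishes (1) for every $A\in\mathcal L_n$, vertex or not. With $s=\tan(\theta/2)$, the curve (1) becomes

$$\tfrac12(A+I)+\tfrac12(A-I)\cos\theta+\tfrac12H\sin\theta.$$

This is an ellipse, possibly flat, with the segment $[A,I]$ as a diameter. Unless $A$ is a cut matrix, $j$ can be chosen so that the ellipse passes through $A$ with nonzero velocity. ∎

EXAMPLE 2.3 Let $A\in\mathcal L_3$ have all off-diagonal entries equal to $-\frac12$. This is the extreme point given in [8] as an example of one that is not a vertex. For $j=2$ we get $h=(0,\frac34,-\frac34)^t$, so every normal at $A$ satisfies $c_{12}=c_{13}$. ∎

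**Normal cones.**

Any positive definite feasible matrix can play the role of $I$ in (1).

LEMMA 2.4 *Let $W$ be an affine subspace of $\mathrm{SYM}_n$, and suppose that $K:=\{X\in W\mid X\succeq0\}$ contains a positive definite matrix $Z$. Let $A\in K$, and let $B$ be an $n\times n$ matrix such that $H:=AB+B^tA$ is parallel to $W$. Then $H$ is orthogonal to $N(K,A)$.*

PROOF. After multiplying $B$ by a small positive number, we have $Z-B^tAB\succeq0$. Then, for all $s$,

$$A+sH+s^2Z=(I+sB)^tA(I+sB)+s^2(Z-B^tAB)\succeq0.$$

Divided by $1+s^2$, this matrix is a convex combination of $A$ and $Z$ plus a multiple of $H$, so it lies in $K$. Thus each $C\in N(K,A)$ satisfies $s\langle C,H\rangle\le s^2\langle C,A-Z\rangle$ for all $s$, which gives $\langle C,H\rangle=0$. ∎

PROPOSITION 2.5 ([9]) *Let $A\in\mathcal L_n$ and $q:=\dim\mathrm{Ker}(A)$. Then $N(\mathcal L_n,A)$ has dimension $n+\binom{q+1}2$, and $N(\widetilde{\mathcal L}_n,\tau(A))$ has dimension $\binom{q+1}2$.*

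PROOF. Let $\mathcal D$ be the space of diagonal matrices, and let $\mathcal T:=\{AB+B^tA\mid B\in\mathbb R^{n\times n}\}$. For symmetric $M$ we have $\langle M,AB+B^tA\rangle=2\,\mathrm{Tr}(MAB)$. Hence $\mathcal T^\perp=\{M\in\mathrm{SYM}_n\mid MA=0\}$. This space has dimension $\binom{q+1}2$ and is spanned by the matrices $bb^t$ with $b\in\mathrm{Ker}(A)$.

Lemma 2.4, with $Z=I$, gives

$$N(\mathcal L_n,A)\subseteq(\mathcal D^\perp\cap\mathcal T)^\perp=\mathcal D+\mathcal T^\perp.$$

The normal cone contains $\mathcal D$ and each $-bb^t$ with $b\in\mathrm{Ker}(A)$, so it spans $\mathcal D+\mathcal T^\perp$. The sum is direct, because $DA$ and $D$ have the same diagonal when $D\in\mathcal D$. This proves the first formula, and the second follows from (2). ∎

## 3 Optimizing a rank one objective

As in [8], a symmetric matrix $C$ is called *exact* if some vertex minimizes $\langle C,X\rangle$ over $\mathcal L_n$. A vector $b\in\mathbb R^n$ is *balanced* if $|b_i|\le\sum_{j\ne i}|b_j|$ for all $i$, and its *gap* is $\gamma(b):=\min\{|b^tz|\mid z\in\{-1,1\}^n\}$.

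For completeness, we prove the characterization of the exact matrices $bb^t$. The proof in [8] uses the normal cones and a theorem of Delorme and Poljak [4, Theorem 3.2], which says that $b$ lies in the kernel of a correlation matrix if and only if it is balanced. We use instead the triangle inequality and the classical construction of a closed polygon with given side lengths. We claim no novelty for these arguments.

THEOREM 3.1 ([8]) *For $b\in\mathbb R^n$, the matrix $bb^t$ is exact if and only if $b$ is unbalanced or $\gamma(b)=0$.*

PROOF. Permutations and sign changes of the coordinates preserve $\mathcal L_n$ and the set of cut matrices, so we may assume that $b_1\ge\dots\ge b_n\ge0$. The members $X$ of $\mathcal L_n$ are the Gram matrices of unit vectors $v_1,\dots,v_n$, and

$$\langle bb^t,X\rangle=\Big\|\sum_ib_iv_i\Big\|^2.$$

By Theorem 2.1, the least value at a vertex is $\gamma(b)^2$.

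If $b$ is unbalanced, then $\|\sum_ib_iv_i\|\ge b_1-\sum_{i\ge2}b_i>0$. This bound is attained at the vertex $zz^t$ with $z=(1,-1,\dots,-1)^t$, so $bb^t$ is exact.

If $b$ is balanced, set $\alpha:=b_2+b_4+\cdots$ and $\beta:=b_3+b_5+\cdots$. Then

$$0\le\alpha-\beta\le b_2\le b_1\le\alpha+\beta.$$

As the angle between two unit vectors $u,v\in\mathbb R^2$ varies, $\|\alpha u+\beta v\|$ takes all values in $[\alpha-\beta,\alpha+\beta]$. So there are unit vectors $u,v,v_1$ with $b_1v_1+\alpha u+\beta v=0$. Put $v_i:=u$ for even $i$ and $v_i:=v$ for odd $i\ge3$. Then $\sum_ib_iv_i=0$, and the minimum over $\mathcal L_n$ is zero. Hence $bb^t$ is exact if and only if $\gamma(b)=0$. ∎

COROLLARY 3.2 ([8]) *Deciding whether $bb^t$ is exact, for an integer vector $b$, is NP-hard.*

PROOF. Deciding whether $\gamma(b)=0$ for a vector of positive integers is the partition problem, which is NP-complete [7]. If $b$ is unbalanced, which is easily tested, the answer is no. Otherwise, by Theorem 3.1, the answer is yes if and only if $bb^t$ is exact. ∎

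## 4 The stable set problem

Let $G$ be a simple graph on $\{1,\dots,n\}$ with edge set $E$. Its *lifted theta body* $\widehat{\mathrm{TH}}(G)$ consists of the matrices $X\succeq0$, indexed by $0,1,\dots,n$, that satisfy

$$x_{00}=1,\qquad x_{ii}=x_{0i}\ \ (1\le i\le n),\qquad x_{ij}=0\ \ (ij\in E). \tag{3}$$

Its members of rank one are the matrices $yy^t$ with $y=e_0+\sum_{i\in S}e_i$, where $S$ is a stable set of $G$. De Carli Silva and Tunçel extended Theorem 2.1 to this set by means of a dual description of the normal cones. Lemma 2.4 gives their result directly.

THEOREM 4.1 ([2]) *The vertices of $\widehat{\mathrm{TH}}(G)$ are its matrices of rank one.*

PROOF. Let $L$ be the invertible matrix with rows $e_0^t$ and $(2e_i-e_0)^t$, $1\le i\le n$. The linear bijection $X\mapsto LXL^t$ preserves rank and, by (3), maps $\widehat{\mathrm{TH}}(G)$ onto a subset of $\mathcal L_{n+1}$. A member of rank one goes to a cut matrix, which is a vertex of $\mathcal L_{n+1}$ and hence of this subset. So it is a vertex of $\widehat{\mathrm{TH}}(G)$.

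For the converse, note that the average of the $n+1$ matrices $yy^t$ with $|S|\le1$ is positive definite, so Lemma 2.4 applies. Let $A$ be a vertex, and let $h=Aw$ be any vector in its range with $h_0=0$. If $a_{ii}=0$, then row $i$ of $A$ vanishes and $h_i=0$. We can therefore choose a diagonal matrix $D$ whose diagonal entries satisfy $d_ia_{ii}=h_i$ for all $i$; in particular, $d_0=0$. With $B:=D+we_0^t$, we get

$$H:=AB+B^tA=AD+DA+he_0^t+e_0h^t.$$

Then

$$H_{00}=0,\qquad H_{ii}=2h_i=H_{0i}\ \ (1\le i\le n),\qquad H_{ij}=(d_i+d_j)a_{ij}=0\ \ (ij\in E),$$

so $H$ is parallel to the affine space (3). By Lemma 2.4, $H=0$, and thus $h=0$. The range of $A$ meets the hyperplane $h_0=0$ only in the origin, and $A\neq0$. Hence $A$ has rank one. ∎

## References

[1] F. Alizadeh, J.-P.A. Haeberly and M.L. Overton. Complementarity and nondegeneracy in semidefinite programming. Mathematical Programming 77 (1997) 111–128.

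[2] M.K. de Carli Silva and L. Tunçel. Vertices of spectrahedra arising from the elliptope, the theta body, and their relatives. SIAM Journal on Optimization 24 (2014) 295–316. arXiv:1309.7415.

[3] C. Delorme and S. Poljak. Laplacian eigenvalues and the maximum cut problem. Mathematical Programming 62 (1993) 557–574.

[4] C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. European Journal of Combinatorics 14 (1993) 313–333.

[5] P. Felzenszwalb, C. Klivans and A. Paul. Iterated linear optimization. arXiv:2012.02213, version of March 2021.

[6] P. Felzenszwalb, C. Klivans and A. Paul. Clustering with semidefinite programming and fixed point iteration. Journal of Machine Learning Research 23 (2022). arXiv:2012.09202.

[7] M.R. Garey and D.S. Johnson. Computers and Intractability: A Guide to the Theory of NP-Completeness. Freeman, San Francisco, 1979.

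[8] M. Laurent and S. Poljak. On a positive semidefinite relaxation of the cut polytope. Linear Algebra and its Applications 223/224 (1995) 439–461.

[9] M. Laurent and S. Poljak. On the facial structure of the set of correlation matrices. SIAM Journal on Matrix Analysis and Applications 17 (1996) 530–547.

[10] P.-W. Wang, W.-C. Chang and J.Z. Kolter. The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints. arXiv:1706.00476, 2017.
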